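# The limits of deep Fourier expansion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yarotsky and Zhevnerchuk showed that networks with sine and ReLU activations and $W$ weights approximate Hölder balls with error $\exp(-cW^{1/2})$. We bound how far this rate can be improved. For any depth and arbitrary real weights, networks with $U$ ReLU neurons and $n\ge2$ sine neurons have worst-case error at least $\exp(-c(U+n^{C}))$, where $C$ is an absolute constant. Conversely, the error $\exp(-cW)$ is attainable, even with sine alone. The size needed for accuracy $\epsilon$ is therefore $\log^{\Theta(1)}(1/\epsilon)$, and it is $\Theta(\log(1/\epsilon))$ if at most $W^{1/C}$ neurons may be sines. The proof rests on a Remez-type inequality and an entropy bound for univariate deep sine networks. Both are independent of the weights and have exponents $2^{n^{O(1)}}$.

## 1 Introduction

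A neural network can be made smaller by giving it a richer activation function and more precise weights. For some activations this exchange has a definite limit, and for others the size can be reduced to a constant. We study where the limit lies for the sine.

Let $F_{r,d}$ be the unit ball of functions of smoothness $r$ on $[0,1]^d$. For ReLU networks with $W$ weights, the optimal uniform error on $F_{r,d}$ has order $W^{-2r/d}$ [1]. Yarotsky and Zhevnerchuk [1, Theorem 6.1] found that adding a periodic activation, in what they call a *deep Fourier expansion*, gives
$$\|f-\widetilde f_W\|_\infty\le \exp(-c_{r,d}W^{1/2}),\qquad f\in F_{r,d}.\tag{1}$$
They identify no infeasible rates for this model, and none of the three standard sources of lower bounds applies to it. Nonlinear widths [2] require a continuous weight assignment. VC-dimension bounds [3] fail because one sine neuron already has infinite VC-dimension. Covering numbers, as in [1, Appendix D], require bounded weights.

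Later work suggested that much faster rates might be possible. Exponential rates were obtained with floor, exponential and step activations [4], and in $L^p$ with sine and ReLU (see [5] and its references). With the pair $\{\sin,\arcsin\}$ [6], or with the activation of [7], a network of *fixed* size achieves every accuracy. Yarotsky asked whether sine alone has this property [6]. He conjectured that it does not, and proved this for some shallow architectures [8]. The same paper shows that two nested sines can approximate arbitrary data on any finite set, so a lower bound cannot come from a fixed finite sample.

Excluding fixed-size universality would still allow the necessary size to grow as slowly as, say, $\log\log\log(1/\epsilon)$. We prove that it grows as a power of $\log(1/\epsilon)$.

**Contribution of this paper.**

- In Section 3 we state the main result: sine/ReLU networks cannot achieve worst-case error below $\exp(-c_{r,d}W^{C})$, where $C$ is an absolute constant. Depth and weights are unrestricted.
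- In Section 4 we give the two properties of univariate deep sine networks behind this bound.
- In Section 5 we improve (1) to $\exp(-c_{r,d}W)$. This determines the optimal rate for networks with at most $W^{1/C}$ sine neurons. In general, a gap between the exponents $1$ and $C$ remains.

## 2 Preliminaries

**Smooth functions.** Write $r=k+\alpha$ with integer $k\ge0$ and $0<\alpha\le1$. As in [1], $F_{r,d}$ is the unit ball of $\mathcal C^{k,\alpha}([0,1]^d)$. The symbol $\|\cdot\|$ denotes the uniform norm, and $|A|$ is the Lebesgue measure of a set $A$. Lipschitz constants refer to the maximum metric.

**Neural networks.** A network is given by any directed acyclic graph. A hidden neuron applies $\sin$ or ReLU to an affine combination of the inputs and earlier neurons, and the output neuron is affine. A network with $W$ weights has at most $W$ hidden neurons.

A *sine network* uses no ReLU. It has the form
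$$u_j=\ell_j+\sum_{i<j}c_{ji}\sin u_i\quad(j\le n),\qquad g=\ell+\sum_{j\le n}c_j\sin u_j,$$
where $\ell_j,\ell$ are affine functions of the input. We call the $u_j$ its *phases*. For $R\ge2$, the network has *frequency at most $R$* if all its phases are $R$-Lipschitz. This does not bound the weights, because large terms can cancel.

We will use the fact that two sine neurons approximate a product:
$$\frac{\cos\eta(a-b)-\cos\eta(a+b)}{2\eta^2}\to ab\qquad(\eta\to0),\tag{2}$$
locally uniformly with all derivatives. Similarly, $\eta^{-1}\sin\eta a\to a$.

**Approximations.** In the lower bounds, both the architecture and the weights may depend on $f$. In the upper bounds, the architecture is common to all $f\in F_{r,d}$. Constants $c_{r,d}$ are positive and depend only on $r,d$.

## 3 Infeasible rates for deep Fourier expansions

**Theorem 3.1.** *There is an absolute constant $C$ such that the following holds for all $r>0$ and $d\ge1$.*

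1. *For any $U\ge0$ and $n\ge2$ there is $f\in F_{r,d}$ such that every network $\widetilde f$ with at most $U$ ReLU neurons and at most $n$ sine neurons satisfies*
$$\|f-\widetilde f\|\ge\|f-\widetilde f\|_{L^1}\ge\exp\big(-c_{r,d}(U+n^C)\big).$$
2. *There is a single $f\in F_{r,d}$ such that, for all $W\ge2$, every sine/ReLU network with at most $W$ weights has $L^1$ error at least $\exp(-c_{r,d}W^C)$.*

*Sketch of proof.* Restrict the network to a line and take a target made of $N$ bumps with random heights. One of the $2^U$ ReLU activation patterns gives a sine network that is accurate on a set of measure about $2^{-U}$. By Theorem 4.1 below, this sine network can be replaced by a member of a fixed list of $(2^UN)^{\kappa}$ functions, where $\kappa=2^{n^{O(1)}}$. Each member succeeds with probability $\exp(-\Omega(4^{-U}N))$. A union bound excludes all of them for some $N$ with $\log N=O(U+\log\kappa)$. The details are in Appendix C. ∎

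## 4 Sine networks with unbounded weights

**Theorem 4.1.** *There is an absolute constant $C_0$ with the following property. Let $n\ge2$, $\kappa=2^{n^{C_0}}$ and $0<\delta\le\frac12$.*

1. *Every sine network $g$ on $[0,1]$ with $n$ neurons satisfies*
$$\big|\{x:|g(x)|<\delta^\kappa\|g\|\}\big|\le\delta.$$
2. *There is a set $\mathcal N$ of at most $\delta^{-\kappa}$ continuous functions, depending only on $n$ and $\delta$, such that for every such $g$ with $\|g\|\le1$ some random element $h$ of $\mathcal N$ satisfies*
$$\Big|\int_0^1\varphi(x,g(x))\,dx-\mathbb E\int_0^1\varphi(x,h(x))\,dx\Big|\le\delta$$
*for all 1-Lipschitz $\varphi:[0,1]\times\mathbb R\to\mathbb R$.*

For one hidden layer, statement 1 holds with $\kappa=O(n)$ by the Turán–Nazarov inequality [9]. For deep networks $\kappa$ must be at least exponential in $n$, since by (2) they approximate $x^{2^{\lfloor n/2\rfloor}}$.

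*Sketch of proof.* There are two difficulties, and each must be resolved with only a singly exponential loss in the exponent.

The first is cancellation between large weights. We show that a network of frequency $R$ is controlled on all of $[0,1]$, up to a factor $R^\kappa$, by finitely many derivatives at any one point. The tool is a maximum principle on the algebraic variety of these derivatives, which replaces huge real weights by moderate complex ones (Appendix A).

The second is unbounded frequency. We treat the phases as angles, so that the network is a function evaluated along a curve in a torus. Either this curve is equidistributed, or an integer relation lets us eliminate an angle. In the equidistributed case, the angles can be replaced by random constants (Appendix B). ∎

Control of an analytic function by its first Taylor coefficients is a classical theme; see [10]. Reaching a degenerate point of a variety along a curve is familiar from algebraic complexity [11]. The alternative between equidistribution and an integer relation follows the pattern of Green and Tao's factorization theorem for nilsequences [12].

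## 5 Feasible rates

**Theorem 5.1.** *For all sufficiently large $W$, the uniform error $\exp(-c_{r,d}W)$ is achieved on $F_{r,d}$ by each of the following:*

1. *a sine/ReLU architecture with at most $W$ weights and $4d+2$ sine neurons;*
2. *a sine architecture with at most $W$ weights and no ReLU.*

The proof, in Appendix D, is a short adaptation of known devices. It uses a quantitative form of the irrational winding argument of [6], together with median smoothing [13, 14]. Combining it with Theorem 3.1 gives the following.

**Corollary 5.2.** *For sine networks and for sine/ReLU networks with $W$ weights, the optimal uniform error on $F_{r,d}$ lies between $\exp(-c'_{r,d}W^C)$ and $\exp(-c_{r,d}W)$ for large $W$. For sine/ReLU networks with at most $W^{1/C}$ sine neurons, it is $\exp(-\Theta(W))$.*

| Activations | Necessary size | Sufficient size |
|---|---|---|
| ReLU [1] | $\epsilon^{-d/(2r)}$ | $\epsilon^{-d/(2r)}$ |
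| ReLU and sine [1] | – | $\log^2(1/\epsilon)$ |
| ReLU and at most $W^{1/C}$ sines (this paper) | $\log(1/\epsilon)$ | $\log(1/\epsilon)$ |
| Sine, with or without ReLU (this paper) | $\log^{1/C}(1/\epsilon)$ | $\log(1/\epsilon)$ |
| Sine and arcsine [6] | $1$ | $1$ |

*Table 1: Order of the number of weights needed for accuracy $\epsilon$ on $F_{r,d}$.*

## 6 Discussion

The rate (1) has the correct form: only the power of $W$ in the exponent can be improved. A sine network can fit arbitrarily many data points with a fixed number of weights. Once it must be accurate on sets of positive measure, its capacity is at most exponential in a power of its size.

Our constant $C$ is large, mainly because we use general quantifier elimination. We do not know whether Theorem 3.1 holds with $C=1$. The lower bound is also specific to the sine, whereas (1) holds for a broad class of periodic activations. Our proof uses that the sine is entire and obeys Khovanskii's bound on the number of zeros.

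## A Theorem 4.1: bounded frequencies

Fix $n\ge2$. For $Y\ge2$, the symbol $Y^*$ stands for $Y^{k}$ with some exponent $1\le k\le2^{n^{O(1)}}$ depending only on $n$, and $Y^{-*}$ stands for its reciprocal. The exponent may change between occurrences. Iterating one *fixed* map $Y\mapsto Y^*$ at most $n^{O(1)}$ times again gives $Y^*$. Every induction below has this form.

In this appendix, vector norms are Euclidean. We use three classical results.

- **(K)** [15, §1.4]. Consider $k$ equations in $k$ real unknowns, each a polynomial of degree at most 2 in the unknowns and in $O(k)$ exponentials, sines and cosines of linear forms. In the region where the trigonometric arguments lie in $(-\pi/2,\pi/2)$, there are at most $2^{O(k^2)}$ nondegenerate solutions.
- **(C)** Cartwright's theorem [16, Chapter 2]. If $h=\sum a_kz^k$ is $p$-valent in the unit disc, then $|h(z)|\le A_p\max_{k\le p}|a_k|$ for $|z|\le\frac12$, where $A_p$ depends only on $p$.
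- **(Q)** [17, Theorem 14.16]. Consider a formula over $\mathbb R$ with $O(1)$ quantifier blocks, $k\ge2$ variables, and $O(1)$ integer polynomials whose degrees and coefficient bit lengths are at most $D\ge2$. It is equivalent to a quantifier-free formula in integer polynomials with degrees and bit lengths at most $D^{k^{O(1)}}$.

### A.1 Complex chains and their jets

A *chain* is a sequence of entire functions
$$h_j(x)=a_jx+\sum_{i<j}\big(b_{ji}\sin h_i(x)+c_{ji}(\cos h_i(x)-1)\big)\tag{A.1}$$
with complex weights $w=(a,b,c)$. All its entries vanish at $0$. Given $\mu$, define the jets
$$Dh=(h'(0),\dots,h^{(\mu)}(0)),\qquad J(w)=(Dh_1,Dh_2,\dots).$$

**Lemma A.1.** *There is $\mu=2^{O(n^2)}$ such that, for chains of a given length at most $2n+1$:*

1. *$J(w)$ determines the functions $h_j$;*
2. *if $J(w)$ stays bounded, the $h_j$ stay uniformly bounded on compact subsets of $\mathbb C$.*

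*Proof.* Take a chain of length $j\le4n+1$ with nonconstant last entry, and an open disc on which the earlier entries have modulus at most 1. Regard the real and imaginary parts of $x,h_1,\dots,h_{j-1}$ as unknowns. The defining relations (A.1) and the equation $h_j=c$ form a system as in (K). Simple roots of $h_j-c$ give nondegenerate solutions, and multiple roots split when $c$ is perturbed. So $h_j$ is $\mu$-valent in the disc, with $\mu=2^{O(n^2)}$.

If the earlier entries are bounded by some other constant, we split the ranges of their real parts into short intervals. This gives a valency bound depending only on that constant and on $n$.

For statement 1, the difference of corresponding entries of two chains is the last entry of a chain of length at most $4n+1$. If it has a zero of order $\mu+1$ at $0$, it must vanish identically.

For statement 2, use induction on $j$. The earlier entries have modulus at most 1 on a common small disc around $0$. By (C), $h_j$ is uniformly bounded near $0$, so each of its Taylor coefficients is bounded. On any large disc its valency is uniformly bounded, and (C) applies again. ∎

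We also need an elementary estimate for these chains. Suppose all weights have modulus at most $B\ge1$, that $|x|\le1$, and that $|\operatorname{Im}h_i(x)|\le1$ for $i<j$. By induction, these imaginary parts are at most 2 on the disc of radius $(20nB)^{-2n}$ around $x$. Cauchy's estimate gives
$$|h_j^{(k)}(x)|\le(2B)^*,\qquad 0\le k\le\mu+1.\tag{A.2}$$

The component $h_j^{(k)}(0)$ of $J$ is an integer polynomial in $w$ of degree at most $jk$. By (A.2) on the unit polydisc, its coefficients have bit length $2^{n^{O(1)}}$.

### A.2 A maximum principle for the weights

**Lemma A.2.** *Let $\mathcal P$ be a coordinate subspace of the weights of a chain of length at most $2n+1$, on which $J$ is nonconstant. Let $\psi(w)=h_j^{(k)}(x;w)$ for fixed $j,k,x$. If $w\in\mathcal P$, $T\ge2$ and $|J(w)|\le T$, then some $w'\in\mathcal P$ satisfies*
$$|w'|\le T^*,\qquad |J(w')-J(w)|\le1/T,\qquad|\psi(w')|\ge|\psi(w)|.$$

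*Proof.* **Step 1: a qualitative statement.** The closure $\mathcal V$ of $J(\mathcal P)$ is an irreducible affine variety of dimension $\nu\ge1$. By generic smoothness, there is a proper subvariety $\mathcal Z$ outside which $\mathcal V$ is smooth and $J$ has local holomorphic sections. Every compact subset of $\mathcal V\setminus\mathcal Z$ is therefore contained in the image of a bounded set of weights.

Put $L_a(y)=\sum_ka^ky_k$ for real $a$. If $y\neq0$, then $L_a(y)\ne0$ for all but finitely many $a$. Define
$$\Delta(y',y)=\big(|y'-y|^2-\rho^2\big)^2+\sum_{i=1}^{\nu-1}|L_{a_i}(y'-y)|^2 .$$
Given $y\in\mathcal V$, choose the $a_i$ successively so that the equations $L_{a_i}(y'-y)=0$ cut $\mathcal Z$ down to a finite set. Then choose $0<\rho\le1/T$ so that $\Delta(\cdot,y)>0$ on $\mathcal Z$.

For small $\zeta>0$, the sets $\{y'\in\mathcal V:\Delta(y',y'')<\zeta\}$, with $y''$ near $y$, lie in one compact subset of $\mathcal V\setminus\mathcal Z$. By compactness of $\mathcal V\cap\{|y|\le T\}$, the following statement holds for all sufficiently large $B$:

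> $\mathsf S(T,B)$: for every $w\in\mathcal P$ with $|J(w)|\le T$ there are $a_i$, $\rho\in(0,1/T]$ and $\zeta>0$ such that, for every $v\in\mathcal P$ with $\Delta(J(v),J(w))<\zeta$, there is $v'\in\mathcal P$ with $|v'|\le B$ and $J(v')=J(v)$.

**Step 2: an effective bound.** This formula has four quantifier blocks, $O(n^2)$ real variables, and degrees and bit lengths $2^{n^{O(1)}}$. Eliminate the quantifiers by (Q) and substitute the integer $\lceil T\rceil$ for $T$. The truth value is constant once $B$ exceeds all roots of the resulting nonzero integer polynomials in $B$. By Cauchy's root bound, these roots are at most $T^*$. So $\mathsf S(\lceil T\rceil,B)$, and hence $\mathsf S(T,B)$, holds with $B=T^*$.

**Step 3: the maximum principle.** Let $\pi:\widetilde{\mathcal V}\to\mathcal V$ be the normalization, and let $\widetilde J:\mathcal P\to\widetilde{\mathcal V}$ be the lift of $J$. Its image is dense. By Lemma A.1, $\psi$ descends to a holomorphic function on $\mathcal V\setminus\mathcal Z$ that is bounded on bounded sets. By Riemann's extension theorem, $\psi=\widetilde\psi\circ\widetilde J$ with $\widetilde\psi$ holomorphic on $\widetilde{\mathcal V}$.

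Take $a_i,\rho,\zeta$ from $\mathsf S(T,B)$. The $\nu-1$ equations $L_{a_i}(\pi(z)-J(w))=0$ have an irreducible component of positive dimension through $\widetilde J(w)$. This component is connected and noncompact, while its part with $|\pi(z)-J(w)|\le\rho$ is compact. The maximum principle gives a point $z$ with
$$\Delta(\pi(z),J(w))=0,\qquad|\widetilde\psi(z)|\ge|\psi(w)|.$$
Approximate $z$ by points $\widetilde J(v)$, and replace each $v$ by the $v'$ supplied by $\mathsf S(T,B)$. This changes neither $J$ nor $\psi$. Any limit point $w'$ of the $v'$ has the required properties. ∎

### A.3 One jet controls the whole network

**Proposition A.3.** *Let $g$ be a sine network on $[0,1]$ with $n$ neurons and frequency at most $R$. For every $x_0\in[0,1]$,*
$$\max_{0\le k\le\mu+1}\|g^{(k)}\|\le R^*\max_{0\le k\le\mu}|g^{(k)}(x_0)|,\qquad \max_{0\le k\le\mu}|g^{(k)}(x_0)|\le R^*\|g\|.$$

*Proof.* The functions $u_j(x_0+x)-u_j(x_0)$, followed by $g(x_0+x)-g(x_0)$, form a chain with real weights $w$. Let $I=[-x_0,1-x_0]$, and let $J_j$ denote the jets of the first $j$ entries. We construct $R=T_0\le T_1\le\dots\le T_n$ with the following property.

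> $(\mathrm H_j)$: $|J_j(w)|\le T_j$, and every complex chain $v$ with $|J_j(v)-J_j(w)|\le1/T_j$ satisfies $|\operatorname{Im}h_i(x;v)|\le1$ for $i\le j$ and $x\in I$.

The statement $(\mathrm H_0)$ is empty. Assume $(\mathrm H_j)$. Let $\mathcal P$ consist of two independent chains of length $j$, followed by an entry $h$ that may use both. Take the first chain to be any $v$ with $|J_j(v)-J_j(w)|\le1/(2T_j)$, and take the second from $w$.

Suppose $|Dh|\le1$. Apply Lemma A.2 with $T=3T_j$ and $\psi=h^{(k)}(x)$, where $x\in I$ and $k\le\mu+1$. Both halves of the resulting $w'$ have jets within $1/T_j$ of $J_j(w)$. Thus $(\mathrm H_j)$ and (A.2) give $|\psi(w')|\le T_j^*$. Since $h$ is linear in its own weights, we obtain for every $h$
$$\max_{k\le\mu+1}\sup_I|h^{(k)}|\le T_j^*\,|Dh|.\tag{A.3}$$

Next take a subinterval of $I$ with endpoint $0$ and length $\rho\le\frac12$. By Markov's inequality for polynomials, the degree-$\mu$ Taylor polynomial of $h$ has supremum at least $2^{-*}\rho^\mu|Dh|$ there. By (A.3), the remainder is at most $T_j^*\rho^{\mu+1}|Dh|$. Choosing $\rho=T_j^{-*}$ gives
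$$|Dh|\le T_j^*\sup_I|h|.\tag{A.4}$$

For $j<n$, apply (A.4) to $h_{j+1}(\cdot;w)$, which is real and bounded by $R$ on $I$. Apply (A.3) to $h_{j+1}(\cdot;v)-h_{j+1}(\cdot;w)$. Together these prove $(\mathrm H_{j+1})$ with $T_{j+1}=T_j^*$, where the exponent does not depend on $j$. Hence $T_n\le R^*$.

Finally, apply (A.3) and (A.4) with $j=n$ to $g(x_0+x)-g(x_0)$. ∎

**Corollary A.4.** *For these networks and $0<\delta\le\frac12$:*

1. *$\|g'\|\le R^*\|g\|$;*
2. *$|\{|g|<(R/\delta)^{-*}\|g\|\}|\le\delta$;*
3. *those with $\|g\|\le2$ have a uniform $\delta$-net of size $(R/\delta)^*$.*

*Proof.* Statement 1 is immediate.

For statement 2, let $\|g\|=1$. By Proposition A.3, we can split $[0,1]$ into $R^*$ intervals, on each of which $|g^{(k)}|\ge\lambda=R^{-*}$ for one $k\le\mu$. Let $\tau<\lambda$. On such an interval, the set $\{|g|\le\tau\}$ is empty if $k=0$. Otherwise it has measure $O(k)(\tau/\lambda)^{1/k}$, by the standard sublevel estimate [18]. The total measure is at most $R^*\tau^{1/\mu}$.

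For statement 3, apply Proposition A.3 with $2n$ neurons to differences of networks. It then suffices to cover the derivative vectors at $0$ with precision $\delta R^{-*}$. They lie in a cube of side $R^*$ and dimension $2^{O(n^2)}$. ∎

## B Theorem 4.1: arbitrary frequencies

Here vector norms are maximum norms, and $e(t)=\exp(2\pi\mathrm it)$. For $s\le n$, let $\Omega_s=[0,1]\times(\mathbb R/\mathbb Z)^s$, with coordinates $(x,\theta)$.

### B.1 Networks on a torus

A *frame of frequency $R$* is the list of $n$ phases $u_j$ of a sine network on $[0,1]\times\mathbb R^s$, such that each $u_j$ is $R$-Lipschitz and each $\exp(\mathrm iu_j)$ is 1-periodic in every angle. An *output* is an affine function of $x$ and the $\sin u_j$.

A function is *tame* if it can be computed from $x,\sin u_j,\cos u_j$ by affine operations and at most $n^{C_1}$ multiplications. The coefficients are unrestricted. We fix the absolute constant $C_1$ large enough for the functions used below, all of which need $O(n^4)$ multiplications.

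**Lemma B.1.** *A tame function $E$ on $\Omega_s$ satisfies, for $0<\delta\le\frac12$,*
$$\operatorname{Lip}E\le R^*\|E\|,\qquad\big|\{|E|<(R/\delta)^{-*}\|E\|\}\big|\le\delta .$$

*Proof.* By (2), on each coordinate segment $E$ is a $C^1$ limit of sine networks with $n^{O(1)}$ neurons and frequency at most $R$. Statements 1 and 2 of Corollary A.4 pass to the limit. This gives the first bound.

For the second, start at a maximum of $|E|$ and replace its coordinates, one at a time, by independent uniform values. Each replacement loses at most a factor $(R/\delta)^*$, except with probability $\delta/(s+1)$. ∎

A *system* is a list of outputs $\Theta=(\Theta_1,\dots,\Theta_s)$ of one frame, where $\Theta_k$ depends only on $x,\theta_1,\dots,\theta_{k-1}$. Its *orbit* $\gamma(x)=(x,\theta(x))$ is defined recursively by the real-valued equations $\theta_k(x)=\Theta_k(\gamma(x))$. Its *discrepancy* is
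$$\sup_{\operatorname{Lip}\varphi\le1}\Big|\int_0^1\varphi(\gamma(x))\,dx-\int_{\Omega_s}\varphi\Big|.$$
The system is *$H$-nonresonant* if $m\cdot\Theta$ has oscillation at least $H$ on $\Omega_s$ for every integer vector with $0<|m|\le H$.

**Lemma B.2.** *If the discrepancy is at most a suitable $(R/\delta)^{-*}$, then every tame $E$ satisfies*
$$\|E\circ\gamma\|\ge\tfrac12\|E\|,\qquad\big|\{x:|E(\gamma(x))|<(R/\delta)^{-*}\|E\|\}\big|\le\delta.$$

*Proof.* Let $\|E\|=1$. The function $(|E|-\frac12)_+$ is $R^*$-Lipschitz and has integral at least $R^{-*}$, so it cannot vanish on the whole orbit. For the second bound, choose $\tau=(R/\delta)^{-*}$ with $|\{|E|<2\tau\}|\le\delta/2$, and use the test function $\min(1,(2-|E|/\tau)_+)$. ∎

### B.2 Finding a symmetry

The map $(x,\theta)\mapsto(x,t)$, where $t=\theta-\Theta(x,\theta)$, is a measure-preserving diffeomorphism of $\Omega_s$. It sends the orbit to $\{t=0\}$. Let $V$ and $X_v$ be the vector fields that equal $\partial_x$ and $\sum v_k\partial_{t_k}$ in the new coordinates. They commute. In the original coordinates,
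$$V=\partial_x+\sum_k\omega_k\partial_{\theta_k},\quad\omega_k=V\Theta_k;\qquad X_v=\sum_k\xi_k\partial_{\theta_k},\quad\xi_k=v_k+X_v\Theta_k.$$
These recursions show that $\omega_k,\xi_k$ are tame and depend only on $x,\theta_1,\dots,\theta_{k-1}$. In particular, the fields are defined on each $\Omega_l$, $l\le s$.

The norm of a field is the largest uniform norm of its components. For $v\in\mathbb R^l$, put $\|v\|_l=|v|+\|X_v\|$.

If $v$ is an integer vector, the flow of $X_v$ has period 1. If also $\|v\|_l\le Y$ and $Y\ge R$, the flow is $Y^*$-Lipschitz in time and in the initial point. Indeed, the $\xi_k$ are $Y^*$-Lipschitz by Lemma B.1, and we can integrate them one coordinate at a time.

**Lemma B.3.** *Let $A\ge R$ and $\Lambda=\max_k\|\omega_k\|$. Suppose $\Lambda$ exceeds a suitable $A^*$, and $\|\omega_i\|\ge\Lambda/A$ for some $i<s$. Then some $v\in\mathbb Z^s$ with $(v_1,\dots,v_{s-1})\ne0$ has $\|v\|_s\le A^*$.*

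*Proof.* We will fix an exponent $\kappa_1\le2^{n^{O(1)}}$, with $\kappa_1\ge2$. Put $\kappa_2=(n+2)\kappa_1$. Let $L_l(Y)$ be the real span of the integer vectors with $\|v\|_l\le Y$. The sum $\sum_l\dim L_l(Y)$ is nondecreasing in $Y$ and at most $n^2$. So for one of the values $Y=A^{\kappa_2^j}$, $0\le j\le n^2$,
$$L_l:=L_l(Y)=L_l(Y^{\kappa_2})\quad\text{for all }l.\tag{B.1}$$
The exponents hidden in $Y^*$ below do not depend on $\kappa_1$.

Put $\epsilon_l=Y^{-(n+1-l)\kappa_1}$. We show by induction on $l$ that, on $\Omega_l$,
$$\Big\|V-\sum_{j=1}^a\alpha_jX_{v^j}\Big\|\le\epsilon_l\Lambda,\tag{B.2}$$
where $v^1,\dots,v^a$ is a basis of $L_l$ made of integer vectors of norm at most $Y$, and the $\alpha_j$ are tame. For $l=0$ this says $1\le\epsilon_0\Lambda$, which holds by the assumption on $\Lambda$. Assume (B.2) for some $l<s$.

**Step 1: a lower bound for $VE$.** The flows of the $X_{v^j}$ define a $Y^*$-Lipschitz action $\mathcal T_\tau$ of $(\mathbb R/\mathbb Z)^a$. For a tame $E\neq0$ on $\Omega_l$, put
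$$E_m(z)=\int E(\mathcal T_\tau z)\,e(-m\cdot\tau)\,d\tau.$$
Fejér means in $\tau$ of some order $Q=Y^*$ approximate $E$ within $\|E\|/2$. So there is $|m|\le Q$ with $\|E_m\|\ge Y^{-*}\|E\|$.

Since $\operatorname{Lip}E_m\le Y^*\|E\|$, we have $|E_m|\ge Y^{-*}\|E\|$ on a set of measure $Y^{-*}$. By Lemma B.1, this set contains a point where $|m\cdot\alpha|\ge Y^{-*}\|m\cdot\alpha\|$. Moreover,
$$VE_m=(VE)_m,\qquad X_{v^j}E_m=2\pi\mathrm i\,m_jE_m .$$
Using (B.2) at that point, we obtain for this $m$ and a fixed exponent $\kappa_0$
$$\|VE\|\ge\big(Y^{-\kappa_0}\|m\cdot\alpha\|-Y^{\kappa_0}\epsilon_l\Lambda\big)\|E\|.\tag{B.3}$$

**Step 2: extending symmetries.** Let $\mathcal M$ be the set of $m\in\mathbb Z^a$ with $|m|\le Q$ and $\|m\cdot\alpha\|\le2Y^{2\kappa_0}\epsilon_l\Lambda$. By Cramer's rule, $\mathcal M^\perp$ has a basis of integer vectors $b$ with $|b|\le Y^*$.

For such $b$, put $v=\sum b_jv^j$ and $E=X_v\Theta_{l+1}$. Then $E_m=2\pi\mathrm i(m\cdot b)(\Theta_{l+1})_m$ vanishes for $m\in\mathcal M$. So if $E\ne0$, the $m$ found in Step 1 lies outside $\mathcal M$, and (B.3) gives
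$$\epsilon_l\Lambda\|E\|\le\|VE\|=\|X_v\omega_{l+1}\|\le Y^*\Lambda.$$
The last inequality follows from Lemma B.1. Thus $\|(v,0)\|_{l+1}\le Y^*/\epsilon_l\le Y^{\kappa_2}$ if $\kappa_1$ is large enough. By (B.1), $(v,0)\in L_{l+1}$. The last coordinate vector has norm 2, so it also lies in $L_{l+1}$.

**Step 3: updating the coefficients.** Let $\beta$ be the pointwise orthogonal projection of $\alpha$ onto $\mathcal M^\perp$. Cramer's rule, applied to the Gram matrix of a maximal independent subset of $\mathcal M$, gives $\|\alpha-\beta\|\le Y^*\epsilon_l\Lambda$.

By Step 2, the field $\sum\beta_jX_{(v^j,0)}$ is a combination of fields $X_v$ with $v\in L_{l+1}$. It agrees with $V$ within $Y^*\epsilon_l\Lambda$ in every component except the last. We correct the last component by adding a multiple of $\partial_{\theta_{l+1}}$. The new coefficients cost $O(n^3)$ additional multiplications, so they remain tame throughout the induction. For large enough $\kappa_1$, this proves (B.2) for $l+1$.

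Finally, $\epsilon_s<1/A$. By (B.2), some $X_{v^j}$ has a nonzero $i$-th component. This $v^j$ has a nonzero coordinate among the first $i$, and its norm is at most $Y\le A^*$. ∎

### B.3 Equidistribution

**Proposition B.4.** *There is $\kappa_3\le2^{n^{O(1)}}$ such that every $Y^{\kappa_3}$-nonresonant system of frequency at most $Y$ has discrepancy at most $1/Y$.*

*Proof.* Call an angle *active* if some $\Theta_k$ depends on it. We use induction on the number $p$ of active angles. Suppose the system is $H$-nonresonant.

Each use of the induction hypothesis below replaces $Y$ by $Y^*$ and $H$ by $HY^{-*}$, with exponents independent of $p$. All other requirements have the form $H\ge Y^*$. Hence $H=Y^{k_p}$ suffices, where $k_p\le2^{n^{O(1)}}(k_{p-1}+1)$ and $k_{-1}=0$. This gives the stated bound on $\kappa_3$.

Relabel the angles so that the active ones come first, in their original order. The subsystem $(\Theta_1,\dots,\Theta_p)$ is empty or has fewer than $p$ active angles. We may therefore assume that its discrepancy is $Y^{-*}$.

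By Fejér approximation in $\theta$, it suffices to prove
$$\Big|\int_0^1a(x)\,e(m\cdot\theta(x))\,dx\Big|=O(\delta)\tag{B.4}$$
for $0<|m|\le Q$ and all 1-Lipschitz $a$ with $\|a\|\le1$, where $Q=Y^*$ and $\delta=Y^{-*}$. If $m$ is supported on the active angles, this follows from the preceding paragraph.

Otherwise, replace the system by $(\Theta_1,\dots,\Theta_p,m\cdot\Theta)$, which is $H/(2Q)$-nonresonant. We keep the notation $\Theta$ for it. The phase in (B.4) is now $\phi(x)=\theta_{p+1}(x)$. Put
$$\lambda=\|\omega_{p+1}\|,\qquad\Lambda'=\max(1,\|\omega_1\|,\dots,\|\omega_p\|).$$
Since $\omega_1=\Theta_1'$, nonresonance gives $\|\omega_1\|\ge H/(2Q)$. We distinguish two cases using a threshold $A=Y^*$, which is fixed in the first.

**Case 1: $\lambda\ge A\Lambda'$.** This always holds if $p=0$. We have $\phi'=\omega_{p+1}\circ\gamma$, and Lemma B.1 gives
$$\|\phi''\|\le Y^*\Lambda'\lambda\le Y^*\lambda^2/A.$$
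By Lemma B.2 on $\Omega_p$, we have $|\phi'|\ge\tau\lambda$ outside a set of measure $\delta$, where $\tau=Y^{-*}$.

Put $h=1/(\delta\tau\lambda)$, and choose $A$ so that $h\le\delta$ and $h^2\|\phi''\|\le\delta$. At every nonexceptional $x\le1-h$, linearizing $\phi$ gives
$$\frac1h\int_0^he(\phi(x+y))\,dy=O(\delta).$$
Multiplying by $a(x)$ and integrating over $[0,1-h]$ gives the integral in (B.4) up to $O(h)$. This proves (B.4).

**Case 2: $\lambda<A\Lambda'$.** Lemma B.3 gives an integer vector $v$ of norm $S\le Y^*$ whose first nonzero coordinate has index $i\le p$. Let $M$ be the identity matrix with its $i$-th column replaced by $v$. It is lower triangular and nonsingular. Define
$$\Theta^0=\Theta|_{\theta_i=0},\qquad\widehat\Theta=M^{-1}\Theta^0.$$
Then $\widehat\Theta$ is a system with at most $p-1$ active angles. Its frame still has $n$ neurons and frequency at most $Y$.

Define $\Pi(x,\widehat\theta)$ by setting the $i$-th angle to zero and then following the flow of $X_v$ for time $\widehat\theta_i$. This map is $Y^*$-Lipschitz. In the coordinates $\widehat t=\widehat\theta-\widehat\Theta$ and $t=\theta-\Theta$, it is $t=M\widehat t$. Hence $\Pi$ is onto, preserves measure, and sends the orbit of $\widehat\Theta$ to that of $\Theta$.

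We check that $\widehat\Theta$ is nonresonant. Since $X_v\Theta=\xi-v$, we have $\|\Theta\circ\Pi-\Theta^0\|\le S$. Put
$$H'=\frac{H}{2Q},\qquad\widehat H=\frac{H'}{3n^2S^2}.$$
For an integer vector with $0<|\widehat m|\le\widehat H$, the vector $m'=v_i(M^{-1})^{\mathsf T}\widehat m$ is integer and nonzero, and $|m'|\le nS\widehat H\le H'$. Therefore
$$\operatorname{osc}(\widehat m\cdot\widehat\Theta)=\frac{\operatorname{osc}(m'\cdot\Theta^0)}{|v_i|}\ge\frac{H'-2n^2S^2\widehat H}{S}\ge\widehat H.$$
By induction, $\widehat\Theta$ has discrepancy $Y^{-*}$. Apply this to $\big(a(x)e(\theta_{p+1})\big)\circ\Pi$, which is $Y^*$-Lipschitz and has mean zero. We obtain (B.4). ∎

### B.4 Removing resonances

We now prove Theorem 4.1. Given $g$, start with the frame $\widetilde u_j=2\pi\theta_j$ and the outputs
$$\Theta_j=\frac1{2\pi}\Big(\ell_j(x)+\sum_{i<j}c_{ji}\sin\widetilde u_i\Big),\qquad G=\ell(x)+\sum_jc_j\sin\widetilde u_j.$$
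Then $g=G\circ\gamma$. We delete angles one at a time. The remaining angles keep their labels, and we preserve this identity together with two structural properties:

- $\widetilde u_j$ is affine in $x$, the remaining angles $\theta_i$ with $i\le j$, and the $\sin\widetilde u_i$ with $i<j$;
- $\Theta_j$ is affine in $x$ and the $\sin\widetilde u_i$ with $i<j$.

Let $R$ be the current frequency, and put $H=(R/\delta)^*$ with a large fixed exponent. If the system is $H$-nonresonant, stop. Otherwise, some $B=m\cdot\Theta$ with $0<|m|\le H$ has oscillation less than $H$. Let $k$ be the last index with $m_k\ne0$, and put $q=m_k$. Substitute
$$\theta_i=q\theta_i'\quad(i\ne k),\qquad\theta_k=\frac{B(x,q\theta'_{<k})}{q}-\sum_{i<k}m_i\theta_i' .$$
Delete $\Theta_k$ and divide the other $\Theta_i$ by $q$.

The substitution respects periodicity. It sends the new orbit $\theta_i'(x)=\theta_i(x)/q$ to the old one, so $g=G\circ\gamma$ still holds. Since $B$ uses only neurons with index less than $k$, both structural properties persist and no neuron is added. Lemma B.1, applied to $B$ minus a constant, shows that the new frequency is at most $R^*H$.

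After at most $n$ deletions the process stops, with $R\le(1/\delta)^*$. By Proposition B.4, the discrepancy is at most $(R/\delta)^{-*}$, for any exponent of our usual size fixed in advance.

Since $\|g\|\le\|G\|$, Lemma B.2 applied to $G$ proves statement 1.

If $\|g\|\le1$, the same lemma gives $\|G\|\le2$. Then $\varphi(x,G(x,\theta))$ is $R^*$-Lipschitz, so
$$\Big|\int_0^1\varphi(x,g(x))\,dx-\mathbb E_\theta\int_0^1\varphi(x,G(x,\theta))\,dx\Big|\le\delta/2$$
for uniformly distributed $\theta$. Each $G(\cdot,\theta)$ is a sine network with $n$ neurons, norm at most 2, and frequency at most $(1/\delta)^*$. Let $\mathcal N$ be a $\delta/2$-net of all such networks, as in Corollary A.4. Replacing $G(\cdot,\theta)$ by its nearest element of $\mathcal N$ proves statement 2. ∎

## C Theorem 3.1: proof details

**Statement 1.** Take $\kappa$ from Theorem 4.1, and put $\beta=2^{-U-1}$ and $\eta=\beta/16$. Fix a smooth function $0\le\chi\le1$, compactly supported in $(0,1)$, that equals 1 on $[\frac1{16},\frac{15}{16}]$. For independent uniform $z_1,\dots,z_N\in[0,1]$, let
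$$f_z(x)=\sum_{i=1}^Nz_i\,\chi(Nx-i+1).$$
For a small $c=c_{r,d}$, the function $f(\mathbf x)=cN^{-r}f_z(x_1)$ belongs to $F_{r,d}$.

Let $\chi_1$ be the trapezoid that equals 1 on $[\frac18,\frac78]$ and vanishes outside $[\frac1{16},\frac{15}{16}]$. Define the test function
$$\varphi_z(x,y)=\sum_{i=1}^N\chi_1(Nx-i+1)\,\min\big(1,(2-|y-z_i|/\eta)_+\big).$$

Suppose some admissible network approximates $f$ with $L^1$ error at most $cN^{-r}\eta/4$. Restricting to a suitable line and rescaling, we get a univariate network within $\eta/4$ of $f_z$ in $L^1$. Its error is at most $\eta$ on a set of measure at least $3/4$. The part of this set where a trapezoid equals 1 has measure at least $1/2$.

One of the at most $2^U$ ReLU activation patterns occupies measure at least $\beta$ in this part. Replace each ReLU by zero or the identity according to this pattern. We obtain a sine network $g$ with $n$ neurons such that
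$$\int_0^1\varphi_z(x,g(x))\,dx\ge\beta,\qquad|\{|g|\le2\}|\ge\beta.$$
Statement 1 of Theorem 4.1, with $\delta=\beta/2$, gives $\|g\|\le S:=2(2/\beta)^\kappa$.

The function $\varphi_z(x,Sy)$ has Lipschitz constant at most $K=16N+S/\eta$. Apply statement 2 to $g/S$ with $\delta=\beta/(2K)$. Some $h\in\mathcal N$ then satisfies
$$\int_0^1\varphi_z(x,Sh(x))\,dx\ge\beta/2.\tag{C.1}$$
The set $\mathcal N$ does not depend on $z$, and $\log\#\mathcal N=O(\kappa^2\log(N/\beta))$.

For fixed $h$, the integral in (C.1) is the average of $N$ independent random variables with values in $[0,1]$ and means at most $4\eta=\beta/4$. By Hoeffding's inequality, (C.1) has probability at most $\exp(-N\beta^2/8)$.

Take $N=\lceil(\kappa/\beta)^{C_2}\rceil$ with a large absolute constant $C_2$. Then
$$\#\mathcal N\cdot\exp(-N\beta^2/8)<1,$$
so for some $z$ no $h\in\mathcal N$ satisfies (C.1). For this $z$, every admissible network has $L^1$ error greater than
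$$cN^{-r}\eta/4\ge\exp\big(-c_{r,d}(U+n^{C_0})\big).$$

**Statement 2.** Let $f_W(x_1)$ be the function just constructed for $U=n=W$, extended by zero to $\mathbb R$. Put
$$f(\mathbf x)=\sum_{W\ge2}2^{-(r+1)W}f_W(2^Wx_1-1).$$
The terms have disjoint supports and Hölder norms at most $2^{-W}$, so $f\in F_{r,d}$. Affine changes of the input and output add no hidden neurons. Statement 1, applied on the slab $2^{-W}\le x_1\le2^{1-W}$, therefore gives the claim, with an additional factor $2^{-(r+2)W}$ that is absorbed into the constant. ∎

## D Theorem 5.1: proof

Fix an integer $M\ge2$, and put $\epsilon=M^{-\min(r,1)}$ and $N=(M+2)^d$. It suffices to achieve error $O(\epsilon)$ with $O(\log M)$ weights. Constants in this appendix may depend on $r,d$.

**Step 1: shifted grids.** For $j=0,\dots,2d$, consider the numbers $Mx_\nu+j/(2d+1)$, $\nu=1,\dots,d$. Call $j$ *good* for $\mathbf x$ if all of them are at distance at least $1/(6d+3)$ from $\mathbb Z+\frac12$. Each coordinate spoils at most one shift, so at least $d+1$ shifts are good. It is enough to construct, for each $j$, a function with values in $[-1,1]$ that is accurate whenever $j$ is good. Their median is then accurate everywhere.

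Fix $j$, and let $k_\nu$ be the nearest integers to the numbers above. The index
$$k=1+\sum_\nu(M+2)^{\nu-1}k_\nu\in\{1,\dots,N\}$$
specifies a cell on which $f$ varies by $O(\epsilon)$. Choose $y_k$ so that $\sin2\pi y_k$ is a value of $f$ on this cell. For empty cells, choose $y_k$ arbitrarily.

**Step 2: lookup with two sine neurons.** Take a prime $q\in(2N,4N]$, and put $b_k=2\cos(2\pi k/q)$ and $Q=N^4$. The numbers $b_1,\dots,b_N$ are rationally independent algebraic integers. For an integer vector with $0<|m|\le Q$, all conjugates of $m\cdot b$ have modulus at most $2NQ$. Its norm is a nonzero integer, so $|m\cdot b|\ge(2NQ)^{-q}$.

Consider the exponential sum
$$P(\lambda)=\prod_{k=1}^N\cos^{2Q}\pi(\lambda b_k-y_k).$$
Its frequencies are the numbers $m\cdot b$ with $|m|\le Q$. Its coefficients have total modulus 1, and its constant term is at least $(2Q+1)^{-N}$. Average it over $[0,T]$, where
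$$T=(2Q+1)^N(2NQ)^q=\exp(O(N\log N)).$$
We find $\lambda\le T$ with $P(\lambda)\ge\frac12(2Q+1)^{-N}$. Since $\cos^2\pi t\le\exp(-\operatorname{dist}(t,\mathbb Z)^2)$, every $\lambda b_k-y_k$ is within $O(1/N)$ of an integer. Thus
$$k\mapsto\sin\big(4\pi\lambda\cos(2\pi k/q)\big)$$
gives all the required values with error $O(\epsilon)$. As a function of real $k$, it is $O(T)$-Lipschitz.

**Step 3: networks with ReLU.** For a good shift, standard bit extraction (see [1]) computes each $k_\nu$ exactly with $O(\log M)$ weights. The median takes $O(1)$ ReLU neurons. We have used $2(2d+1)$ sine neurons, which proves statement 1.

**Step 4: networks without ReLU.** To round a number, iterate the map
$$t\mapsto t-\frac{\sin2\pi t}{2\pi}.$$
For a good shift, $O(1)$ iterations bring $t$ within $1/8$ of its nearest integer. Each further iteration replaces the error $\rho$ by at most $7\rho^3\le\rho^2$. After $O(\log N)$ iterations, the index $k$ is known within $\epsilon/T$, which suffices for Step 2.

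The ReLU neurons in the median have bounded inputs. By [1, Lemma C.2], each can be approximated within $O(\epsilon)$ by a polynomial computed with $O(\log(1/\epsilon))$ arithmetic operations. Finally, replace all products and identity neurons by sine neurons as in (2), with $\eta$ small enough for all $\lambda\in[0,T]$. The total number of weights remains $O(\log M)$, which proves statement 2. ∎
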